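\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=0.92in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate]{leftmargin=*,itemsep=1pt,topsep=2pt,label=\textup{(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[The value of advice at fixed tolerance]
{What Is Advice Worth?\\
Sharp Task-Information--State Frontiers at Fixed Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

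\begin{document}

\begin{abstract}
A continuous encoder compresses a state while knowing only one of $K$ messages about its eventual linear task. Under exact recovery, such advice can divide the retained dimension by $K$. We ask whether it still can when all tasks have norm one and the tolerance $\eps$ is fixed. For finite-precision states, and for lower bounds proved on a linear subspace, $K$ enters only through an additive $\log K$. Nevertheless, the answer is yes. For every $N$ we construct unit scalar tasks whose frontier satisfies
\[
\frac{N}{4K\eps^2}\le p^*_{K,\eps}\le\frac{500N}{K\eps^2}
\]
for all $K\le N$ and all $\eps$ in any prescribed compact subinterval of $(0,1)$. We deduce that the supremal saving is exactly $K$ at every tolerance below one. In these families the need for a large state can be invisible to all subfamilies of any prescribed size. The construction also gives an operator $\ell_2\to c_0$ whose manifold numbers all equal its norm while its Bernstein numbers have order $k^{-1/2}$. This is the largest gap possible on a Hilbert ball.
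\end{abstract}

\maketitle

\section{Problem and normalization}

Katende \cite{Katende} studies compression under partial task revelation. The encoder sees a state $x$ and one of $K$ advice symbols about the task. It retains $p$ continuous coordinates, and only then is the task disclosed. For exact recovery, the least $p$ is a min--max of stacked ranks, and independent tasks show that advice can save a factor $K$. That saving is carried to positive tolerance in \cite[Corollary~2.9]{Katende} by scaling up the tasks, which shrinks the relative tolerance as $K$ grows. We ask \emph{how much advice can save when the relative tolerance stays fixed}.

Scalar tasks suffice to answer the question. A family $C$ is a finite collection of vectors $t_u$ in a real Hilbert space with norm $|\cdot|$ and unit ball $\B$. Task $u$ asks for $\langle t_u,x\rangle$. Put $\norm{x}_C=\max_{u\in C}|\langle t_u,x\rangle|$ and
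\[
E_p(C)=\inf_{\phi,\{\psi_u\}}\ \sup_{x\in\B}\ \max_{u\in C}
|\langle t_u,x\rangle-\psi_u(\phi(x))|,
\]
where $\phi:\B\to\R^p$ and $\psi_u:\R^p\to\R$ are continuous. This is the branchwise error $E_p^{\max}$ of \cite{Katende}. Only the span of the tasks matters, so every family may be regarded as lying in some $\R^n$. Note that $E_0(C)=\max_u|t_u|$. The frontier of a family $\U$ is
\[
p^*_{K,\eps}=\min_{\substack{\Pcal\text{ partition of }\U\\ \#\Pcal\le K}}\ \max_{C\in\Pcal}p_\eps(C),
\qquad p_\eps(C)=\min\{p:E_p(C)\le\eps\}.
\]
Merging cells and concatenating their encoders gives
\begin{equation}
p^*_{K,\eps}\le l\,p^*_{lK,\eps}\qquad(l=1,2,\dots),
\label{eq:concat}
\end{equation}
so $K$ symbols never save more than a factor $K$. Throughout, $\lesssim$ and $\asymp$ hide absolute constants.

There is good reason to expect much less at fixed tolerance. The $512$-fold saving in the attention example of \cite{Katende} falls to at most $16$ at $\eps=0.35$ (Section~\ref{sec:attention}). Moreover, for unit tasks the additive law
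\begin{equation}
p^*_{1,3\eps}\overset{?}{\lesssim}\eps^{-2}\bigl(p^*_{K,\eps}+\log 2K\bigr)
\label{eq:guess}
\end{equation}
is true if the state on the right is counted in bits. It is also true if the left side is replaced by any Borsuk--Ulam lower bound obtained on a linear subspace (Proposition~\ref{prop:additive}). The singular-value lower bound of \cite[Theorem~2.7]{Katende} cannot test \eqref{eq:guess}. For unit scalar tasks it never exceeds $\eps^{-2}$, because the squared singular values of a cell sum to its size.

We show that \eqref{eq:guess} fails as badly as \eqref{eq:concat} permits. Our tasks are built from local averages at many scales, centered at points of an $N$-dimensional cube. Together they trace curved spheres of dimension $N-1$, which force a large state. Advice selects one of several hierarchical grids, chosen so that the task stays away from grid corners at most scales. A cell then behaves like the set of paths in a tree, and a free-knot spline compresses it. Theorem~\ref{thm:main} determines the resulting frontier up to an absolute constant, and Corollary~\ref{cor:exact} removes the constant from the extremal saving.

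\section{Additive and multiplicative frontiers}

\subsection{Width estimates}
We first collect the standard tools. Write $C+C'$ for the family of pairwise sums.

\begin{lemma}[Fibers and antipodes]\label{lem:basic}\leavevmode
\begin{enumerate}
\item $E_p(C)=\frac12\inf_\phi\sup\{\norm{x-y}_C:x,y\in\B,\ \phi(x)=\phi(y)\}$. In particular, $\norm\cdot_C\le a\norm\cdot_{C'}$ implies $E_p(C)\le aE_p(C')$.
\item $E_p(RC)\le\norm R E_p(C)$ for bounded linear $R$, and $E_{p+q}(C+C')\le E_p(C)+E_q(C')$.
\item If $x:S^d\to\B$ is continuous and odd and $p\le d$, then $E_p(C)\ge\min_z\norm{x(z)}_C$.
\item A continuous map into $\R^M$ whose values have at most $s$ nonzero entries has the same fibers as a continuous map into $\R^{2s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), pass to the span of $C$, so that $\B$ is compact. The triangle inequality gives ``$\ge$''. Suppose the supremum for $\phi$ is $2e$, and let $\gamma>0$. By compactness, for large $\Lambda$ we have $\norm{x-y}_C\le2e+\gamma+\Lambda|\phi(x)-\phi(y)|$ on $\B\times\B$. The continuous decoders
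\[
\psi_u(z)=\max_{x\in\B}\bigl(\langle t_u,x\rangle-\Lambda|z-\phi(x)|\bigr)-e
\]
then have error at most $e+\gamma$. For (b), encode $R^*x/\norm R$ in the first case and concatenate encoders in the second. Part (c) follows from (a) and the Borsuk--Ulam theorem. For (d), compose with a $2s\times M$ Vandermonde matrix, whose kernel contains no nonzero vector with at most $2s$ nonzero entries.
\end{proof}

To control all dimensions at once, set
\[
W(C)=\sup_{p\ge0}\sqrt{p+1}\,E_p(C).
\]
Lemma~\ref{lem:basic}(b) gives $W(RC)\le\norm RW(C)$ and $W(C+C')\le\sqrt2\,(W(C)+W(C'))$.

We use the Carl--Pajor inequality \cite{CarlPajor} in its dual form. For $m$ tasks of norm at most one, some subspace of $\ell_\infty^m$ of dimension at most $p$ lies within distance $O(\sqrt{\log(2m)/(p+1)})$ of every vector $(\langle t_u,x\rangle)_u$, $x\in\B$. A partition of unity selects near-best approximations continuously. Hence
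\begin{equation}
W(C)\lesssim\max_{u\in C}|t_u|\,\sqrt{\log(2\#C)}.
\label{eq:CP}
\end{equation}

\begin{lemma}[Orthogonal unions]\label{lem:union}
If finitely many families $C_Q$ lie in mutually orthogonal subspaces $H_Q$, then $W(\bigcup_QC_Q)\le6\max_QW(C_Q)$.
\end{lemma}

\begin{proof}
Normalize the maximum to one, so that all tasks have norm at most one. Fix $\eps>0$. For each $k\ge1$ with $2^{k-1}\eps<1$ we have $2^k\eps E_{4^k}(C_Q)<\eps$. Thus there is a continuous $\phi_{Q,k}:H_Q\to\R^{4^k}$ whose fibers within the ball of radius $2^k\eps$ have $\norm\cdot_{C_Q}$-diameter at most $2\eps$.

Let $x_Q$ be the component of $x$ in $H_Q$. For all $Q$ and $k$, record
\[
w_{Q,k}=(|x_Q|-2^{k-1}\eps)_+\qquad\text{and}\qquad w_{Q,k}\,\phi_{Q,k}(x_Q).
\]
The number of nonzero entries is at most
\[
\sum_Q\ \sum_{k:\,2^{k-1}\eps<|x_Q|}(4^k+1)\le\sum_Q7|x_Q|^2\eps^{-2}\le7\eps^{-2}.
\]
Suppose $x$ and $y$ have equal records. For each $Q$, either $|x_Q|,|y_Q|\le\eps$, or for some $k$ we have $|x_Q|=|y_Q|\in(2^{k-1}\eps,2^k\eps]$ and $\phi_{Q,k}(x_Q)=\phi_{Q,k}(y_Q)$. In both cases $\norm{x-y}_{C_Q}\le2\eps$. Lemma~\ref{lem:basic}(a,d) gives $E_p\le\sqrt{14/p}$ for $p\ge1$, and $E_0\le1$.
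\end{proof}

\begin{proposition}[Two additive laws]\label{prop:additive}
Let all tasks of $\U$ have norm at most one.
\begin{enumerate}
\item If $K$ advice symbols and a state of $s$ bits, with arbitrary encoders and decoders, achieve error at most $\eps$, then $p^*_{1,3\eps}\lesssim\eps^{-2}(s+\log2K)$.
\item If $\norm x_\U\ge3\eps|x|$ on a subspace of dimension $d$, then $d\lesssim\eps^{-2}(p^*_{K,\eps}+\log2K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For each cell and each nonempty fiber of its encoder, take the point $z$ of least norm in the closed convex hull of the fiber. Let $Z$ consist of the vectors $z/|z|$ with $z\ne0$, so that $\#Z\le K2^s$. Given $x\in\B$, choose a cell $C$ with $\norm x_C=\norm x_\U$, and let $z$ correspond to the fiber containing $x$. Then $\norm{x-z}_C\le2\eps$ and $\langle x,z\rangle\ge|z|^2$. Therefore
\[
\norm x_\U\le2\eps+|z|\le2\eps+\norm x_Z.
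\]
Applying this to $(x-y)/2$ in Lemma~\ref{lem:basic}(a) gives $E_p(\U)\le2\eps+E_p(Z)$. Now use \eqref{eq:CP}.

(b) Fix an optimal partition and let $\zeta$ be a standard Gaussian vector in the subspace. Each $\norm\cdot_C$ is $1$-Lipschitz, so Gaussian concentration gives
\[
3\eps\,\mathbb E|\zeta|\le\mathbb E\max_C\norm\zeta_C\le\max_C\mathbb E\norm\zeta_C+\sqrt{2\log K}.
\]
Thus either $d\lesssim\eps^{-2}\log2K$, or some $\norm\cdot_C$ has mean at least $2\eps$ on the unit sphere of the subspace. By Milman's form of Dvoretzky's theorem \cite{Milman}, a $1$-Lipschitz seminorm on $\R^d$ with spherical mean $\mu$ is at least $3\mu/4$ on the unit sphere of some subspace of dimension $\gtrsim\mu^2d$. In the second case, Lemma~\ref{lem:basic}(c) therefore gives $p_\eps(C)\gtrsim\eps^2d$.
\end{proof}

\subsection{Trees and grids}
The next lemma supplies the encoder. With $q=0$, its bound is independent of the size and the degrees of the tree.

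\begin{lemma}[Path tasks]\label{lem:tree}
In a finite rooted tree, give each internal node $Q$ a Hilbert space $H_Q$, and give each edge from $Q$ to a child a vector in $H_Q$. Let $\Ecal$ be the family of edge vectors. For a leaf $u$, let $\tau_u\in\bigoplus_QH_Q$ be the sum of the edge vectors on the path from the root to $u$. Let $R$ be a linear contraction from $\bigoplus_QH_Q$ into a Hilbert space, and let $C$ consist of tasks $R\tau_u$ with $|\tau_u|^2\le D$. Then
\[
E_{2k+q}(C)\le\sqrt{6D/k}+2E_q(R\Ecal)\qquad(k\ge1,\ q\ge0).
\]
In particular, $W(C)\lesssim\sqrt D+W(\Ecal)$.
\end{lemma}

\begin{proof}
Prune the tree to the leaves used in $C$ and number them $1,\dots,m$ in depth-first order. The case $m=1$ is trivial. The leaves below an internal node $Q$ form an interval $\{a_Q,\dots,b_Q\}$. For $x\in\B$, put $\xi=R^*x$. Let $h_x$ be the piecewise linear function on $[1,m]$ interpolating the values $h_x(u)=\langle\xi,\tau_u\rangle$. Let $\nu_x$ be the measure on $[1,m]$ with density
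\[
\frac1{m-1}+\sum_Q|\xi_Q|^2\bigl(\mathbf1_{[a_Q-1,a_Q]}+\mathbf1_{[b_Q,b_Q+1]}\bigr).
\]
Its mass is at most $3$. Choose knots $1=s_0<\dots<s_k=m$ that divide this mass equally. They depend continuously on $x$, since the density does and is bounded below.

Store the $k-1$ interior knots, the $k+1$ values $h_x(s_l)$, and $\phi_0(x)$. Here $\phi_0:\B\to\R^q$ is a continuous map whose fibers have $\norm\cdot_{R\Ecal}$-diameter at most $2e$, with $e>E_q(R\Ecal)$ arbitrary.

For leaves $u<u'$, write $\tau_u-\tau_{u'}=v-v'+w$, where $v,v'$ are the two edge vectors leaving their last common ancestor. Then $|w|^2\le2D$, and $w$ is supported on nodes $Q$ lying above exactly one of $u,u'$. For each such node, $[u,u']$ contains $[b_Q,b_Q+1]$ or $[a_Q-1,a_Q]$. Hence
\[
|\langle\xi,w\rangle|\le\sqrt{2D\,\nu_x[u,u']}.
\]

Now let $x,y$ have the same stored state, and put $h=h_x-h_y$ and $\nu=\nu_x+\nu_y$. For every leaf $u$ and every integer $s\in[u,m]$, we obtain
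\[
|h(u)-h(s)|\le4e+2\sqrt{D\,\nu[u,s]}.
\]
Between consecutive integers the left side is convex in $s$ and the right side is concave. So the inequality holds for all real $s\in[u,m]$. Take $s$ to be the first knot with $s\ge u$. Then $h(s)=0$ and $\nu[u,s]\le6/k$, giving $|h(u)|\le4e+2\sqrt{6D/k}$. Lemma~\ref{lem:basic}(a) proves the first claim. For the second, take $k=q=\lfloor p/3\rfloor$ when $p\ge3$, and use $E_p(C)\le\sqrt D$ otherwise.
\end{proof}

Every fine partition of a cube has places where many pieces meet. The next lemma constructs several partitions for which these places are different.

\begin{lemma}[Staggered roundings]\label{lem:round}
Let $N,L\ge1$ and $M=L(N+1)$. There are maps $\rho_1,\dots,\rho_L:\R^N\to M^{-1}\Z^N$ with $\norm{\rho_i(\theta)-\theta}_\infty\le1$ such that
\[
\sum_{i=1}^L\bigl(\#\rho_i(U)-1\bigr)\le2N
\]
for every nonempty $U\subset\R^N$ of $\ell_\infty$-diameter less than $1/M$.
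\end{lemma}

\begin{proof}
Label a real number $s$ by $\lfloor Ms\rfloor\bmod M$. Split the labels into $L$ ordered lists of length $N+1$. Given $\theta$, choose the first label $a$ of list $i$ that is not the label of any coordinate of $\theta$. Define $\rho_i(\theta)$ by rounding every coordinate down to $a/M+\Z$.

Suppose $\theta,\theta'\in U$ choose the same $a$. For each coordinate $l$, the integers $\lfloor M\theta_l\rfloor$ and $\lfloor M\theta'_l\rfloor$ differ by at most one, and neither is congruent to $a$. Thus $\rho_i(\theta)=\rho_i(\theta')$. It follows that $\#\rho_i(U)$ is at most the number of labels chosen from list $i$ by points of $U$. Each chosen label except the last in the list was passed over by some point of $U$, so it labels a coordinate of that point. The coordinates of points of $U$ have at most $2N$ labels in total, and the lists are disjoint.
\end{proof}

\subsection{The multiscale family}
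Fix positive integers $N,J,L$, and put
\[
\lambda=(16NJL)^4,\qquad r_j=\lambda^{-2j},\qquad H=\bigoplus_{j=1}^JL_2(\R^N).
\]
For $\theta\in\R^N$, let $f_j(\theta)$ be the $L_2$-normalized indicator of the cube with center $\theta$ and side $r_j$, placed in the $j$th summand. Since $\langle f_j(\theta),f_j(\theta')\rangle=\prod_l(1-|\theta_l-\theta_l'|/r_j)_+$, we have
\begin{equation}
|f_j(\theta)-f_j(\theta')|^2\le2N\norm{\theta-\theta'}_\infty/r_j.
\label{eq:holder}
\end{equation}
Define the unit vectors $g_\theta=J^{-1/2}\sum_{j=1}^Jf_j(\theta)$. Two of them are orthogonal when their centers are at $\ell_\infty$-distance at least $r_1$. With $\Theta=r_{J+1}\Z^N\cap[0,1]^N$, our family of unit tasks is
\[
\U(N,J,L)=\Bigl\{\frac{g_\theta-g_{\theta'}}{\sqrt2}:\ \theta,\theta'\in\Theta,\ \norm{\theta-\theta'}_\infty\ge r_1\Bigr\}.
\]
It has at most $(\#\Theta)^2$ members, and
\begin{equation}
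\log(2\#\Theta)\le5NJ\log\lambda.
\label{eq:size}
\end{equation}

\begin{proposition}[Cost without advice]\label{prop:lower}
If $s\le\lambda$ is a positive integer and $p<sN$, then $E_p(\U(N,J,L))\ge(1-1/J)/\sqrt s$.
\end{proposition}

\begin{proof}
Let $c_a=3ar_1(1,\dots,1)$ for $1\le a\le s$. The cubes $c_a+[-r_1,r_1]^N$ lie in $[0,1]^N$ and are at mutual distance at least $r_1$. For $z=(z_1,\dots,z_s)\in S^{sN-1}$ with $z_a\in\R^N$, put
\[
x(z)=\sum_{a:\,z_a\ne0}|z_a|\,e_a(z),\qquad
e_a(z)=\frac{g_{c_a+r_1\hat z_a}-g_{c_a-r_1\hat z_a}}{\sqrt2},\qquad
\hat z_a=\frac{z_a}{\norm{z_a}_\infty}.
\]
The vectors $e_a(z)$ are orthonormal. Thus $x$ is a continuous odd map into the unit sphere, and for each $z$ some $a$ satisfies $\langle x(z),e_a(z)\rangle=|z_a|\ge s^{-1/2}$.

Move the two centers of $e_a(z)$ by at most $r_{J+1}$ to points of $\Theta$. They remain at distance at least $r_1$ and so define a task. By \eqref{eq:holder}, this task is within $2\sqrt N/\lambda\le1/(J\sqrt s)$ of $e_a(z)$. Apply Lemma~\ref{lem:basic}(c).
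\end{proof}

For the upper bound, rescale the roundings of Lemma~\ref{lem:round} and count the pieces near a point:
\[
\rho_{ij}(\theta)=\lambda r_j\,\rho_i\Bigl(\frac\theta{\lambda r_j}\Bigr),\qquad
n_{ij}(\theta)=\#\rho_{ij}\bigl(\theta+[-2r_j,2r_j]^N\bigr),\qquad
n_i(\theta)=\frac1J\sum_{j=1}^Jn_{ij}(\theta).
\]
All these counts are at least one. Since $4/\lambda<1/M$, for every $\theta\in\R^N$ and every $j$,
\begin{equation}
\sum_{i=1}^L(n_{ij}(\theta)-1)\le2N,\qquad\text{and hence}\qquad\sum_{i=1}^L(n_i(\theta)-1)\le2N.
\label{eq:budget}
\end{equation}
Write $g_A=\{g_\theta:\theta\in A\}$.

\begin{proposition}[Cost of one cell]\label{prop:upper}
Let $i\le L$ and $D\ge1$, and suppose $n_i\le D$ on $A\subseteq\Theta$. Then:
\begin{enumerate}
\item $E_{2k}(g_A)\le\sqrt{6D/k}+3/\sqrt J$ for all $k\ge1$.
\item If $J\ge N^2\log\lambda$, then $W(g_A)\lesssim\sqrt D$.
\item If $J\ge N^2\log\lambda$, there are orthogonal projections $G_1,\dots,G_L$ on $H$ such that $\sum_l(I-G_l)\preceq2N\,I$ and $W(G_lg_\Theta)\lesssim1$ for every $l$.
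\end{enumerate}
\end{proposition}

\begin{proof}
Round each $\theta\in\Theta$ from fine to coarse: put $\theta^{J+1}=\theta$ and $\theta^j=\rho_{ij}(\theta^{j+1})$. Then $\norm{\theta^{j+1}-\theta}_\infty\le\sum_{l>j}\lambda r_l\le2r_j/\lambda$. By \eqref{eq:holder},
\begin{equation}
\tilde g_\theta:=J^{-1/2}\sum_{j=1}^Jf_j(\theta^{j+1})
\qquad\text{satisfies}\qquad
|g_\theta-\tilde g_\theta|^2\le4N/\lambda\le1/J.
\label{eq:rounding}
\end{equation}

We realize the $\tilde g_\theta$ as path tasks. The nodes at level $j\in\{1,\dots,J+1\}$ are the distinct points $\theta^j$, and the parent of a node $c$ at level $j+1$ is $\rho_{ij}(c)$. Add a root above level $1$, with zero edge vectors. For a node $Q$ at level $j\le J$, let $\Omega_Q$ be the union of the cubes supporting $f_j(c)$ over its children $c$, and put $H_Q=L_2(\Omega_Q)$.

Let $d_{ij}(\omega)$ count the level-$j$ nodes $Q$ with $\omega\in\Omega_Q$. Each such node equals $\rho_{ij}(c)$ for some $c$ within $r_j/2$ of $\omega$. Thus, for all $\omega,\theta\in\R^N$,
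\begin{equation}
d_{ij}(\omega)\le n_{ij}(\theta)\qquad\text{whenever }\norm{\omega-\theta}_\infty\le r_j.
\label{eq:mult}
\end{equation}
Define $R:\bigoplus_QH_Q\to H$ by
\[
(R\xi)_j=\sum_{Q\text{ at level }j}d_{ij}^{-1/2}\xi_Q,
\]
with each summand extended by zero. The pointwise Cauchy--Schwarz inequality shows that $R$ is a contraction.

Give the edge from a level-$j$ node $Q$ to its child $c$ the vector $v=J^{-1/2}d_{ij}^{1/2}f_j(c)\in H_Q$. Then $Rv=J^{-1/2}f_j(c)$. If $c=\theta^{j+1}$, the support of $f_j(c)$ is within $r_j$ of $\theta$, so \eqref{eq:mult} gives $|v|^2\le n_{ij}(\theta)/J$. Consequently
\[
R\tau_\theta=\tilde g_\theta,\qquad|\tau_\theta|^2\le n_i(\theta),\qquad E_0(R\Ecal)=J^{-1/2}.
\]
Lemma~\ref{lem:tree} with $q=0$, together with \eqref{eq:rounding}, proves (a).

For (b), the children of a level-$j$ node lie within $\lambda r_j=\lambda^3r_{j+1}$ of it, in a cubic lattice of spacing at least $r_{j+1}$. There are at most $(2\lambda^3+1)^N$ of them. Each edge vector has squared norm at most $3N/J$, by \eqref{eq:budget}. Apply \eqref{eq:CP} at each node and then Lemma~\ref{lem:union} to get
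\[
W(\Ecal)^2\lesssim N^2J^{-1}\log\lambda\le1.
\]
By \eqref{eq:CP}, \eqref{eq:size} and \eqref{eq:rounding}, the family of errors $g_\theta-\tilde g_\theta$ has $W^2\lesssim N^2J\lambda^{-1}\log\lambda\le J^2/\lambda\le1$. The second claim of Lemma~\ref{lem:tree} now gives (b).

For (c), perform the construction for each $i$. Let $G_i$ multiply the $j$th summand of $H$ by the indicator of $\{d_{ij}\le1\}$. By \eqref{eq:budget} and \eqref{eq:mult} with $\theta=\omega$, each pair $(j,\omega)$ is excluded for at most $2N$ indices $i$. This is the operator inequality. Finally, multiply the edge vectors by the same indicators. Their squared norms become at most $1/J$, all path sums have norm at most one, and $R$ maps these sums to $G_i\tilde g_\theta$. The proof of (b), with $D=1$, gives $W(G_ig_\Theta)\lesssim1$.
\end{proof}

\subsection{The frontier}

\begin{theorem}[Multiplicative frontier at fixed tolerance]\label{thm:main}
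For every $N\ge1$ and $0<\eps_0\le1/2$ there is a family of $m$ unit scalar tasks, with $\log m\lesssim N\eps_0^{-2}\log(N/\eps_0)$, such that
\begin{equation}
\boxed{\ \frac{N}{4K\eps^2}\le p^*_{K,\eps}\le\frac{500N}{K\eps^2}\qquad(1\le K\le N,\quad\eps_0\le\eps\le1-\eps_0).\ }
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Take $\U=\U(N,J,L)$ with $J=\lceil72/\eps_0^2\rceil$. We prove \eqref{eq:main} for every $L\ge N$. The choice $L=N$ gives the size bound, by \eqref{eq:size}.

For the lower bound, let $s=\lceil1/(4\eps^2)\rceil\le\lambda$. If $\eps\ge1/2$, then $s=1$ and $1-1/J>\eps$. If $\eps<1/2$, then $s\le1/(2\eps^2)$. In both cases $(1-1/J)/\sqrt s>\eps$. Proposition~\ref{prop:lower} gives $p^*_{1,\eps}\ge N/(4\eps^2)$, and \eqref{eq:concat} gives the bound for every $K$.

For the upper bound, suppose that both centers of every task in a subfamily $C$ belong to $A=\{\theta\in\Theta:n_i(\theta)\le D\}$, where $D\ge1$. Then $\norm\cdot_C\le\sqrt2\norm\cdot_{g_A}$, so Proposition~\ref{prop:upper}(a) gives
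\[
E_{2k}(C)\le\sqrt{12D/k}+\eps_0/2.
\]
For $k=\lfloor50D/\eps^2\rfloor$, the right side is strictly less than $\eps$. Hence
\begin{equation}
p_\eps(C)\le100D/\eps^2.
\label{eq:cell}
\end{equation}
By \eqref{eq:budget}, a task with centers $\theta,\theta'$ satisfies $\sum_{i\le K}(n_i(\theta)+n_i(\theta')-2)\le4N$. Let its advice symbol be an index $i\le K$ minimizing the summand. Both $n_i(\theta)$ and $n_i(\theta')$ are then at most $1+4N/K\le5N/K$. Apply \eqref{eq:cell} to each cell with $D=5N/K$.
\end{proof}

Taking $K=N\to\infty$ disproves \eqref{eq:guess}. The saving remains of order $K$ even if the advised encoder must achieve error $0.01$ and the unadvised encoder is allowed error $0.99$. A product argument now removes the constants.

\begin{corollary}[Exact value of $K$ symbols]\label{cor:exact}
For every $0<\eps<1$ and $K\ge1$,
\begin{equation}
\boxed{\ \sup_\U\frac{p^*_{1,\eps}}{p^*_{K,\eps}}=K,\ }
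\label{eq:exact}
\end{equation}
where $\U$ ranges over nonempty finite families of unit scalar tasks. Given $K_0$ and $\gamma>0$, a single such family satisfies $p^*_{K,\eps}\le(1+\gamma)p^*_{1,\eps}/K$ for all $K\le K_0$.
\end{corollary}

\begin{proof}
Call the supremum $\Gamma(K)$. The denominators are positive because $E_0=1>\eps$, and $\Gamma(K)\le K$ by \eqref{eq:concat}.

Suppose a family splits into $KK'$ cells of cost at most $p$. Collect the cells into $K$ groups of $K'$. Each group costs at most $\Gamma(K')p$, so the whole family costs at most $\Gamma(K)\Gamma(K')p$. Thus $\Gamma(KK')\le\Gamma(K)\Gamma(K')$. Theorem~\ref{thm:main} with $N=K^l$ gives
\[
\Gamma(K)^l\ge\Gamma(K^l)\ge K^l/2000.
\]
Taking $l$th roots and letting $l\to\infty$ proves \eqref{eq:exact}. For the last claim, choose a family with $p^*_{K_0!,\eps}\le(1+\gamma)p^*_{1,\eps}/K_0!$ and use \eqref{eq:concat} with $l=K_0!/K$.
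\end{proof}

The large number of tasks in Theorem~\ref{thm:main} is nearly forced.

\begin{corollary}[Dependence on the number of tasks]\label{cor:size}
Fix $0<\eps<1$. Among families of at most $m$ unit scalar tasks, $m\ge16$, the largest ratio $p^*_{1,\eps}/p^*_{K,\eps}$ lies between
\[
c_\eps\min\Bigl\{K,\frac{\log m}{\log\log m}\Bigr\}\qquad\text{and}\qquad c'_\eps\min\{K,\log m\},
\]
where $c_\eps,c'_\eps>0$ depend only on $\eps$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:concat}, \eqref{eq:CP} and $p^*_{K,\eps}\ge1$. For the lower bound, apply Theorem~\ref{thm:main} with $\eps_0=\min\{\eps,1-\eps\}$ and the largest $N\le K$ for which its size bound guarantees at most $m$ tasks. The ratio is then at least $N/2000$. If there is no such $N$, the trivial ratio $1$ suffices.
\end{proof}

\section{Three contrasts with exact recovery}

\subsection{Independent blocks: the saving is bounded}\label{sec:attention}
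The attention family of \cite[Section~3.1]{Katende} has $512$ vector-valued tasks, each of rank $1024$, with errors measured in the Euclidean norm. Their outputs are the blocks $y_u$ of a vector $y$ with $|y|\le1$, and their nonzero singular values lie in $[1/2,1]$. Under exact recovery, full advice saves a factor $512$.

Take $\eps=0.35$ and replace each nonzero block by $(1-\eps/|y_u|)_+\,y_u$. This continuous map changes each block by at most $\eps$. It leaves at most eight blocks nonzero, because $9\eps^2>1$. The Vandermonde map of Lemma~\ref{lem:basic}(d) stores the result in $16384$ coordinates. Its inverse on this compact set of sparse vectors is continuous, and extends to a decoder by Tietze's theorem. A single task still needs $1024$ coordinates, by \cite[Lemma~2.1]{Katende}. So no amount of advice saves more than a factor $16$, however many blocks there are.

\subsection{Small subfamilies: no bounded witness}
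At $\eps=0$, a scalar family that needs $p$ coordinates contains $p$ tasks that already need them. At positive tolerance no function of $p$ and $\eps$ bounds the size of such a witness, even approximately.

\begin{corollary}\label{cor:helly}
For all $N,\ell\ge1$ and $0<\eps_0\le1/2$ there is a family of unit scalar tasks satisfying \eqref{eq:main} in which every subfamily $C$ of at most $\ell$ tasks has $p_\eps(C)\le200/\eps^2$ for all $\eps\in[\eps_0,1-\eps_0]$.
\end{corollary}

\begin{proof}
Take $L=4N\ell$ in the proof of Theorem~\ref{thm:main}. The tasks of $C$ have at most $2\ell$ centers. Summing \eqref{eq:budget} over these centers gives an index $i$ with $\sum_\theta(n_i(\theta)-1)\le4N\ell/L=1$. Apply \eqref{eq:cell} with $D=2$.
\end{proof}

\subsection{Linear subspaces: the largest possible gap}
At $\eps=0$, the Borsuk--Ulam theorem on a linear subspace gives the exact state requirement. At positive tolerance, the strength of that argument is measured by Bernstein numbers. For a bounded operator $S$ from a Hilbert space into a normed space $Y$, the Bernstein and manifold numbers are
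\[
b_k(S)=\sup_{\dim V=k+1}\ \inf_{x\in V,\,|x|=1}\norm{Sx},\qquad
\delta_k(S)=\inf_{\phi,\psi}\ \sup_{x\in\B}\norm{Sx-\psi(\phi(x))},
\]
with $\phi:\B\to\R^k$ and $\psi:\R^k\to Y$ continuous. By \cite{DHM} and \cite[Theorem~1]{Ullrich},
\begin{equation}
b_k(S)\le\delta_k(S)\le\sqrt{e(k+1)}\,b_k(S).
\label{eq:known}
\end{equation}
The upper bound holds even for linear approximation. We show that it is sharp for arbitrary continuous methods.

\begin{theorem}[Manifold and Bernstein numbers on a Hilbert ball]\label{thm:operator}
For every $0\le\alpha\le1/2$ there is an operator $S:\ell_2\to c_0$ with
\[
\boxed{\ \delta_k(S)\asymp(k+1)^{-\alpha},\qquad b_k(S)\lesssim(k+1)^{-1/2}\qquad(k\ge0).\ }
\]
It is compact when $\alpha>0$. When $\alpha=0$, it satisfies $\delta_k(S)=\norm S=1$ and $b_k(S)\asymp(k+1)^{-1/2}$ for all $k$.
\end{theorem}

\begin{proof}
For each $N$, take $L=10J^2$ and $J=J_N$ so large that $J\ge N^2\log\lambda$. This is possible because $\lambda$ is polynomial in $J$. Denote the resulting space, grid and family by $H_N,\Theta_N,\U_N$, and put $\ell_N=\log(2\#\Theta_N)$. By \eqref{eq:size},
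\begin{equation}
2N/L\le1/\ell_N.
\label{eq:Llarge}
\end{equation}
On $\bigoplus_NH_N\cong\ell_2$, define
\[
Sx=\bigl(N^{-\alpha}\langle t,x\rangle\bigr)_{N\ge1,\ t\in\U_N}.
\]
Each block is finite. Thus $S$ maps into $c_0$, has norm one, and is compact if $\alpha>0$.

\emph{Manifold numbers.} Proposition~\ref{prop:lower} gives $\delta_k(S)\ge N^{-\alpha}(1-1/J_N)$ for every $N>k$. Take $N=k+1$, or let $N\to\infty$ when $\alpha=0$. For the upper bound, Proposition~\ref{prop:upper}(b) with $D=3N$ gives $W(N^{-\alpha}\U_N)\lesssim N^{1/2-\alpha}$. By Lemma~\ref{lem:union}, $k$ coordinates serve all blocks $N\le k$ with error $\lesssim(k+1)^{-\alpha}$. Answer zero on the remaining blocks.

\emph{Bernstein numbers.} It suffices to treat $\alpha=0$. Let $V$ have dimension $k+1$, and let $P$ and $P_N$ be the orthogonal projections onto $V$ and $H_N$. Since $\sum_N\tr(PP_N)=k+1$, there is $N_0$ such that $\norm{P_NP}\le(k+1)^{-1/2}$ for $N>N_0$.

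For each $N\le N_0$, average over the projections of Proposition~\ref{prop:upper}(c), extended by zero outside $H_N$. By \eqref{eq:Llarge}, one of them, say $G^N$, satisfies
\[
\tr\bigl(P(P_N-G^N)\bigr)\le\tr(PP_N)/\ell_N.
\]
The self-adjoint operator $Z=\sum_{N\le N_0}\sqrt{\ell_N}\,(P_N-G^N)$ therefore has $\tr(PZ^2P)\le k+1$. Hence $|Zx|\le\sqrt2|x|$ on a subspace $V'\subseteq V$ of dimension at least $(k+1)/2$. Let $P'$ project onto $V'$, so that $\norm{P'Z}\le\sqrt2$. For $N\le N_0$ and $\theta\in\Theta_N$,
\[
P'g_\theta=P'(G^Ng_\theta)+P'Z(\ell_N^{-1/2}g_\theta).
\]
Within each block, the family $\{G^Ng_\theta\}$ has $W\lesssim1$ by Proposition~\ref{prop:upper}(c), and the family $\{\ell_N^{-1/2}g_\theta\}$ has $W\lesssim1$ by \eqref{eq:CP}. Lemma~\ref{lem:union} extends both bounds to the unions over $N\le N_0$. So the family of all these $P'g_\theta$ has $W\lesssim1$.

Apply Lemma~\ref{lem:basic}(c) to the unit sphere of $V'$, with $p=\dim V'-1$. It gives a unit vector $x\in V'$ with $|\langle g_\theta,x\rangle|\lesssim(k+1)^{-1/2}$ for all $N\le N_0$ and $\theta\in\Theta_N$. The blocks $N>N_0$ are controlled by the choice of $N_0$. Thus $\norm{Sx}\lesssim(k+1)^{-1/2}$, as required. The matching lower bound for $\alpha=0$ follows from \eqref{eq:known}.
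\end{proof}

\section{Relation to existing theory and what is new}

The model, its exact rank frontier and its singular-value bounds are due to Katende \cite{Katende}. Manifold widths and their lower bound by Bernstein widths come from DeVore, Howard and Micchelli \cite{DHM}, who also use continuously selected free-knot splines. Thresholding is the classical method for nonlinear widths of $\ell_p$-balls \cite{Stesin,DKLT}; Lemma~\ref{lem:union} and Section~\ref{sec:attention} adapt it. Proposition~\ref{prop:additive} is a short application of the theorems of Carl--Pajor and Milman.

The closest work on widths is by Siegel \cite{Siegel}. He uses curved odd spheres, as in Lemma~\ref{lem:basic}(c), to separate manifold widths from Bernstein widths for Sobolev and Besov balls. His separations require an integrability index greater than two, and for the Hilbert balls in that scale the two widths have the same order. The upper bound \eqref{eq:known} on Hilbert balls is proved in \cite{Ullrich}, which credits Pukhov for the version with Kolmogorov numbers; see also \cite{KNU}. The usual extremal example, $\ell_2\to\ell_\infty$, shows sharpness for linear methods only, since thresholding gives $\delta_k\asymp b_k$ there.

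Lemma~\ref{lem:round} is a variant of the shifted covers of dimension theory \cite{Ostrand}. Krieg, Novak and Ullrich \cite{KNUvector} use related colorings to recover vectors from few adaptive continuous measurements. Their colors depend on the state. Advice is a function of the task alone, and each of our encoders is continuous on the whole ball. Summation operators on trees have been studied through their entropy numbers and classical widths \cite{LifshitsLinde,Vasileva}.

What we claim as new is the multiscale family and its reduction to trees, the frontier \eqref{eq:main}, the exact value \eqref{eq:exact}, and the separations in Corollary~\ref{cor:helly} and Theorem~\ref{thm:operator}. We know of no earlier operator on a Hilbert space whose Bernstein numbers tend to zero while its manifold numbers do not.

\section{Scope and conclusion}

At every fixed tolerance below one, $K$ advice symbols can save a factor arbitrarily close to $K$. Since \eqref{eq:concat} holds for tasks of any rank, vector-valued tasks cannot do better. The state requirement that advice removes need not be visible in singular values, in a linear subspace, or in a bounded subfamily.

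The saving is one of dimension, which is the resource that the model prices. It does not carry over to bits. For the family of Theorem~\ref{thm:main} and $\eps_0\le\eps\le1/6$, Proposition~\ref{prop:additive}(a) shows that an $s$-bit state needs $s+\log2K\gtrsim N$. The few coordinates that survive must therefore be stored with high precision.

Two questions remain open. The first is whether the factor $\log\log m$ in Corollary~\ref{cor:size} is necessary. The second is which functions of $K$, besides $N/K$, occur as frontiers of unit tasks at a fixed tolerance.

\end{document}
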